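# A SHORT CONVERGENCE PROOF FOR THE SAFEGUARDED WEDGE TRUST REGION METHOD WITH SELF-CORRECTING GEOMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Sun, de Sampaio and Yuan (2015) combined the wedge trust region method with self-correcting geometry. Their main theorem states that $\liminf\|\nabla f(x_k)\|=0$ if $f$ is bounded below, $\nabla f$ is Lipschitz continuous and the model Hessians are bounded. We give a short self-contained proof under the conditions that their analysis uses tacitly. These are the radius safeguard of Scheinberg and Toint, positive thresholds $\eta$ and $\Delta_c$, a distance factor $\beta\ge1$, and poised interpolation sets that contain the iterate and are uniformly poised when rebuilt. The proof also shows that the gradients at the criticality steps are square summable. One-dimensional examples show that the theorem as printed is false: it can fail without the safeguard, with $\eta=0$, or with $\beta<1$.

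## 1. Introduction.

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is smooth but only its values can be computed. Model-based methods, which go back to Winfield [10] and Powell [8], minimize an interpolant of $f$ over a trust region. Their central difficulty is to keep the interpolation points in good position without spending many evaluations [5].

Marazzi and Nocedal [6] address this with a wedge constraint that steers the step away from degenerate positions. Scheinberg and Toint [9] observed that rejected trial points repair the geometry by themselves, so the set has to be rebuilt only in a criticality test. Zhang, Sun, de Sampaio and Yuan [11] joined the two ideas in the algorithm SCGWTR. Their main result [11, Theorem 3.8] is that $\liminf\|\nabla f(x_k)\|=0$ under the standard assumptions A1–A3 recalled in Section 3.

The only proof known to us is that of [11], which adapts [9]. It uses seven lemmas, together with imported results on interpolation errors and on the improvement of poisedness. It also refers to [9] for the self-correcting property and for the final argument. The recent complexity analyses [1, 2] dispense with the criticality test, but they change the acceptance rule and add geometry-correcting evaluations, so they do not apply to SCGWTR.

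Our proof consists of three short lemmas and a summation, and it quotes nothing beyond Taylor's inequality. There are two main simplifications. First, an error bound on a small ball extends by homogeneity to every larger ball. Hence one lemma covers both the self-correcting property and the steps that follow a criticality test, and the separate success criterion of [11, Lemmas 3.6 and 3.7] is not needed. Second, we bound the gradient at each criticality step directly, by the current tolerance and one decrease of $f$, and add up these bounds.

Several ingredients are known. Inequality (7) is the classical Lagrange error estimate [3, 7], and (6) is the Cauchy decrease [4]. Case (i) of Lemma 3.2 is the self-correcting property of [9]. Lemma 3.3 condenses arguments of [9], and its determinant argument is standard [5].

The theorem of [11] cannot be proved exactly as printed, because in that form it is false. We prove it under A1–A3 for the algorithm with the safeguard of [9], with $\eta>0$, $\Delta_c>0$, $\beta\ge1$, and with the conventions on interpolation sets given in Section 2.3.

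Section 2 describes the method and Section 3 contains the proof. The counterexamples are in Section 4, and Section 5 concludes.

## 2. The Wedge Trust Region Method with Self-Correcting Geometry.

**2.1. Interpolation models.** Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $d$, where $d\in\{1,2\}$, and let $\phi_0,\dots,\phi_p$ be a basis. A set $Y=\{y^0,\dots,y^p\}$ is *poised* if $D(Y)=\det(\phi_i(y^j))\ne0$. Its Lagrange polynomials $l_j\in\mathcal P$ are then defined by $l_j(y^i)=\delta_{ij}$, and
$$q=\sum_{j=0}^p q(y^j)\,l_j\qquad\text{for all }q\in\mathcal P.\tag{2}$$
If $Y'$ is obtained by putting $z$ in place of $y^j$, then
$$D(Y')=l_j(z)\,D(Y),\tag{3}$$
because both sides, as functions of $z$, belong to $\mathcal P$ and agree on $Y$.

The *model* associated with $Y$ is the element of $\mathcal P$ that equals $f$ on $Y$. A poised set $Y$ is *$\Lambda$-poised* in the closed ball $\mathcal B(x,\epsilon)$ if it lies in this ball and $|l_j|\le\Lambda$ there for every $j$.

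**2.2. The trial step.** At iteration $k$ we have a set $Y_k$, numbered so that $y^0=x_k$, and its model
$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TG_ks .$$
The step $s_k$ is an approximate solution of
$$\min_s\ m_k(x_k+s)\quad\text{subject to}\quad\|s\|\le\Delta_k,\quad s\notin W_k.\tag{4}$$
The wedge $W_k$ surrounds the steps for which replacing the point farthest from $x_k$ would destroy poisedness [6].

As in [11], the solver returns the ordinary trust region solution if it lies outside $W_k$. Otherwise it modifies this solution while retaining at least half of its model decrease. The proof uses nothing else about the wedge. We write
$$x_k^+=x_k+s_k,\qquad \mathrm{pred}_k=m_k(x_k)-m_k(x_k^+),\qquad \rho_k=\frac{f(x_k)-f(x_k^+)}{\mathrm{pred}_k}.$$
The *far* points and the *badly placed* points of $Y_k$ form the sets
$$A_k=\{y^j:\|y^j-x_k\|>\beta\Delta_k\},\qquad B_k=\{y^j\ne x_k:|l_j(x_k^+)|>\Lambda\}.$$

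**2.3. SCGWTR algorithm.** The method can be stated as follows.

**Algorithm 2.1.**

**Step 0. Initialization.** Choose $x_0$, a poised set $Y_0\ni x_0$, a radius $\Delta_0>0$ and a tolerance $\epsilon>0$. Choose constants $\eta,\mu\in(0,1)$, $\theta>0$, $\Delta_c>0$, $\beta\ge1$, $\Lambda>1$ and $0<\beta_2<1<\beta_1$. The point $v$ is initially undefined. Set $k=0$.

**Step 1. Criticality test.** While $\|g_k\|<\epsilon$, do the following:

- replace $\epsilon$ by $\mu\|g_k\|$ (by $\mu\epsilon$ if $g_k=0$);
- replace $Y_k$ by a set that contains $x_k$ and is $\Lambda$-poised in $\mathcal B(x_k,\epsilon)$, and recompute $m_k$.

If the loop was entered, call $k$ a *restart* and set $\Delta_k=\theta\|g_k\|$ and $v=x_k$. In all cases let $\epsilon_k$ be the final value of $\epsilon$, so that $\|g_k\|\ge\epsilon_k$.

**Step 2. Trial point.** Compute $x_k^+$ from (4), and compute $\rho_k$.

**Step 3. Update.** Use the first rule that applies. Quantities not mentioned are unchanged.

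- **3a. Success.** If $\rho_k\ge\eta$, set $x_{k+1}=x_k^+$ and $\Delta_{k+1}=\beta_1\Delta_k$. Replace a point of $Y_k$ farthest from $x_k^+$ by $x_k^+$.
- **3b. Safeguard.** If $x_k=v$ and $\Delta_k>\epsilon_k$, set $\Delta_{k+1}=\beta_2\Delta_k$.
- **3c. Exchange.** If $A_k\cup B_k\neq\emptyset$, replace any one of its points by $x_k^+$. If also $\Delta_k\ge\Delta_c$, set $\Delta_{k+1}=\beta_2\Delta_k$.
- **3d. Reduction.** Otherwise set $\Delta_{k+1}=\beta_2\Delta_k$.

Update the model, increase $k$ by one and return to Step 1.

Apart from evident misprints, this statement relates to [11, Algorithms 2.1 and 2.2] as follows.

1. The three exchange steps of [11] are all instances of Step 3c. The tolerance is carried from one iteration to the next and rebuilt sets are $\Lambda$-poised, as in the proof of [11, Lemma 3.3]. We read the radius reset in Step 1 as taking effect at once.
2. Like [11], we consider runs in which every $Y_k$ is poised, since otherwise the models are not defined. We keep $x_k$ in $Y_k$, as [11, Lemma 3.6] presupposes.
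3. Step 3b is due to Scheinberg and Toint [9] and is missing from the printed algorithm. However, [11] defines the point $v$, which has no other use, and the proof of its Lemma 3.3 checks that $\Delta_k<\epsilon_k$ before allowing an exchange.
4. The printed algorithm allows $\eta=0$ and any $\beta>0$, and gives no range for $\Delta_c$. Lemmas 3.3, 3.4 and 3.5 of [11] tacitly use $\Delta_c>0$, $\beta\ge1$ and $\eta>0$, respectively.

Section 4 shows that none of Step 3b, $\eta>0$ and $\beta\ge1$ can simply be dropped. We make no claim for $\Delta_c=0$, the value used in the experiments of [11].

## 3. Global Convergence.

The assumptions are those of [11].

**Assumptions.**

**A1** $f$ is differentiable on an open set $\Omega$ containing the iterates, and $\nabla f$ is Lipschitz continuous on $\Omega$ with constant $L>0$.

**A2** $f$ is bounded below on $\Omega$.

**A3** $\|G_k\|\le\kappa_H$ for all $k$, where $\kappa_H\ge L$.

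As usual, $\Omega$ is understood to contain the segments from $x_k$ to the interpolation and trial points of iteration $k$. At each such point $z$, the polynomial $T_k(z)=f(x_k)+\nabla f(x_k)^T(z-x_k)$ therefore satisfies
$$|f(z)-T_k(z)|\le\tfrac L2\|z-x_k\|^2.\tag{5}$$
A step of length $\tau=\min\{\Delta_k,\|g_k\|/\kappa_H\}$ along $-g_k$ lowers the model by at least $\tau\|g_k\|-\frac12\kappa_H\tau^2\ge\frac12\tau\|g_k\|$. Since $s_k$ retains half of the optimal decrease,
$$\mathrm{pred}_k\ge\tfrac14\|g_k\|\min\{\Delta_k,\|g_k\|/\kappa_H\}.\tag{6}$$
We shall use the constants
$$\kappa=\tfrac12Lp\Lambda\beta^2,\qquad c=\min\Big\{\frac1{\kappa_H},\ \frac{1-\eta}{4\kappa+2L}\Big\}.$$

The first lemma compares the model with $T_k$. It applies also to the intermediate models built in Step 1.

**Lemma 3.1.** *Suppose that A1 holds. Then, for all $z$,*
$$|m_k(z)-T_k(z)|\le\frac L2\sum_{j=1}^p\|y^j-x_k\|^2\,|l_j(z)|.\tag{7}$$
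*If $Y_k$ is $\Lambda$-poised in $\mathcal B(x_k,\epsilon)$, then moreover*
$$\|g_k-\nabla f(x_k)\|\le\kappa\epsilon,\qquad |m_k(z)-T_k(z)|\le\kappa\max\{\epsilon,\|z-x_k\|\}^2.\tag{8}$$

*Proof.* The polynomial $q=m_k-T_k$ equals $f-T_k$ on $Y_k$, so (7) follows from (2) and (5).

In the $\Lambda$-poised case, (7) gives $|q|\le\kappa\epsilon^2$ on $\mathcal B(x_k,\epsilon)$. Write $q(x_k+s)=a(s)+b(s)$, where $a(s)=(g_k-\nabla f(x_k))^Ts$ and $b(s)=\frac12s^TG_ks$. For $\|s\|=\epsilon$,
$$|a(s)|+|b(s)|=\max_\pm|q(x_k\pm s)|\le\kappa\epsilon^2 .$$
This gives the gradient bound. By homogeneity it also gives $|q(x_k+\lambda s)|\le\kappa(\lambda\epsilon)^2$ for $\lambda\ge1$. ∎

Next we show that a model with good geometry can fail only if the radius is large compared with its gradient.

**Lemma 3.2.** *Suppose that A1 and A3 hold, that $\rho_k<\eta$, and that either*

(i) *$A_k\cup B_k=\emptyset$, or*

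(ii) *$Y_k$ is $\Lambda$-poised in $\mathcal B(x_k,\epsilon_k)$ and $\epsilon_k\le\Delta_k$.*

*Then $\Delta_k\ge c\|g_k\|$.*

*Proof.* We have $|m_k(x_k^+)-T_k(x_k^+)|\le\kappa\Delta_k^2$, by (7) in case (i) and by (8) in case (ii). Together with (5), this yields
$$(1-\eta)\,\mathrm{pred}_k<(1-\rho_k)\,\mathrm{pred}_k=f(x_k^+)-m_k(x_k^+)\le(\kappa+\tfrac L2)\Delta_k^2 .$$
By (6), either $\Delta_k\ge\|g_k\|/\kappa_H$ or $(1-\eta)\|g_k\|<(4\kappa+2L)\Delta_k$. ∎

It follows that the algorithm must keep returning to the criticality loop.

**Lemma 3.3.** *Suppose that A1–A3 hold and that Step 1 always terminates. Then there are infinitely many restarts.*

*Proof.* Suppose not. For all large $k$ there is then no restart, $\epsilon_k=\epsilon$ is constant, and $\|g_k\|\ge\epsilon$. A reduction of the radius requires $\Delta_k>\epsilon$ in Step 3b, $\Delta_k\ge\Delta_c$ in Step 3c, and $\Delta_k\ge c\epsilon$ in Step 3d, by Lemma 3.2(i). Each reduction is by the factor $\beta_2$, so the radii have a positive lower bound.

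By (6), each success now lowers $f$ by at least a fixed positive amount, so A2 allows only finitely many successes. After the last one the radius never grows, and hence it is reduced only finitely often. From some iteration on, therefore, $x_k=x$ and $\Delta_k=\Delta$ are constant and every iteration is an exchange.

The incoming points lie in $\mathcal B(x,\Delta)$. Since $\beta\ge1$, they are never far, so at most $p$ of these exchanges remove a point of $A_k$. Every other exchange removes a point of $B_k$, and by (3) it multiplies $|D(Y_k)|$ by more than $\Lambda>1$. Thus $|D(Y_k)|\to\infty$. This is impossible, because the sets $Y_k$ stay in a bounded region. ∎

We can now prove the main theorem.

**Theorem 3.4.** *Suppose that A1–A3 hold for a run of Algorithm 2.1 in which every $Y_k$ is poised. If Step 1 does not terminate at some $x_k$, then $\nabla f(x_k)=0$. Otherwise the set $K$ of restarts is infinite and $\sum_{k\in K}\|\nabla f(x_k)\|^2<\infty$. In particular,*
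$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0 .$$

*Proof.* Each pass through the loop of Step 1 multiplies $\epsilon$ by at most $\mu$. If the loop never ends, every model it builds has $\|g_k\|<\epsilon$. Then (8) gives $\|\nabla f(x_k)\|\le(1+\kappa)\epsilon\to0$.

Otherwise $K$ is infinite by Lemma 3.3. Fix $k\in K$. Step 3b changes only the radius, so it cannot cause a restart, and it can be repeated only while the radius exceeds $\epsilon_k$. Let $t\ge k$ be the first iteration that does not use Step 3b. Iterations $k,\dots,t$ have the same iterate, interpolation set, model and tolerance. With $\sigma=\min\{\theta,\beta_2c\}$, we have
$$\Delta_t\ge\sigma\|g_k\|.$$
This follows from Step 1 if $t=k$, and from Lemma 3.2(ii) at iteration $t-1$ if $t>k$.

Iteration $t$ does not use Step 3b although $x_t=v$. So either $\Delta_t\le\epsilon_k$ or iteration $t$ is a success. In the latter case, (6) and $\sigma\le1/\kappa_H$ give $f(x_t)-f(x_{t+1})\ge\frac14\eta\sigma\|g_k\|^2$. In both cases,
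$$\|g_k\|^2\le\frac{\epsilon_k^2}{\sigma^2}+\frac4{\eta\sigma}\big(f(x_t)-f(x_{t+1})\big).\tag{9}$$

Now sum (9) over $k\in K$. The tolerances $\epsilon_k$ decrease geometrically along $K$. The indices $t$ are distinct, since each precedes the next restart, and the values of $f$ at the iterates are nonincreasing and bounded below. Hence $\sum_{k\in K}\|g_k\|^2<\infty$. Finally, for $k\in K$, (8) gives
$$\|\nabla f(x_k)\|\le\|g_k\|+\kappa\epsilon_k\le(1+\kappa)\|g_k\|.\qquad∎$$

**Remark 3.5.** The argument can be started at any iteration. It therefore covers the hypothesis of [11] that the models are quadratic for all large $k$. It covers linear models as well.

**Remark 3.6.** If $\theta<c$, the theorem also holds with Step 3b deleted. Indeed, Lemma 3.3 is unaffected. By Lemma 3.2(ii), every restart is then a success or has $\Delta_k<\epsilon_k$, so (9) holds with $t=k$.

## 4. Counterexamples.

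Each example below is a run permitted by the printed algorithm of [11], with $n=1$, $d=2$ and $x_0=0$. In each, $f$ is smooth and either compactly supported or periodic, and the model Hessians are bounded. Thus A1–A3 hold, yet $|f'(x_k)|=1$ for all $k$.

Step 1 always builds the set $\{x_k-\epsilon,x_k,x_k+\epsilon\}$, which is $1$-poised in $\mathcal B(x_k,\epsilon)$. The trial points are exact trust region solutions. The steps have length at most $2$, and each trial point is at distance more than $1/5$ from the current interpolation points. In one variable an exchange degenerates only at those points, so a sufficiently thin wedge is never active. Parameters that are not specified are arbitrary.

**Example 4.1 (Step 3b omitted).** Take $\theta=1$, $\beta=\Lambda=2$ and $\beta_2=\frac12$. Let $f$ be smooth and compactly supported, with
$$f(x)=-x\ \text{ on }[-\tfrac1{16},\tfrac1{16}],\qquad f(x)=x^2+x(1-x)(x-\tfrac14)\ \text{ on }[\tfrac18,1].$$
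Start with tolerance $\epsilon\le\frac1{16}$, the set $\{-\epsilon,0,\epsilon\}$ and radius $1$.

The model is $-x$, and the trial point $1$ fails because $f(1)=1$. The Lagrange polynomial of the point $\epsilon$ has the value $(1+\epsilon)/(2\epsilon^2)>2$ there, so we replace $\epsilon$ by $1$. The radius is now $\frac12$ or $1$, depending on $\Delta_c$.

The next model is $-x+2x(x+\epsilon)/(1+\epsilon)$. Its slope at $0$ is $-(1-\epsilon)/(1+\epsilon)$, so there is no restart. Its minimizer $z=(1-\epsilon)/4$ fails because $f(z)=z^2-\epsilon z(1-z)/4>0$. The Lagrange polynomial of $-\epsilon$ has modulus $z(1-z)/(\epsilon(1+\epsilon))>2$ at $z$, so we replace $-\epsilon$ by $z$.

The model on $\{0,z,1\}$ is $x^2-\epsilon x(1-x)/4$, with slope $-\epsilon/4$ at $0$. A restart follows and restores the starting configuration, with $\mu\epsilon/4$ in place of $\epsilon$. Hence $x_k=0$ for all $k$.

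The same cycle occurs under other readings of the criticality test in [11]: if the tolerance returns to its initial value at each iteration, if the radius is reset at every iteration, or, for $\Delta_c>1$, if it is never reset.

**Example 4.2 ($\eta=0$, with or without Step 3b).** Take $\theta=2$. Let $f$ be smooth and $1$-periodic, with $f(x)=-x$ on $[-\frac14,\frac14]$. Start with tolerance $\epsilon\le\frac14$, the set $\{-\epsilon,0,\epsilon\}$ and radius $2$.

The trial point $2$ has $\rho=0$, so it is accepted and replaces $-\epsilon$. The next model is $x(x-2)/(2-\epsilon)$, whose slope at $2$ exceeds $1$. Its minimizer $1$ is accepted with $\rho=0$ and replaces $0$, one of the two farthest points.

The model on $\{\epsilon,1,2\}$ has slope $\epsilon/((1-\epsilon)(2-\epsilon))\in(0,\epsilon)$ at $1$. A restart follows and restores the starting configuration, shifted by $1$ and with a smaller tolerance. All iterates are therefore integers, and $f'(x_k)=-1$.

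**Example 4.3 ($\beta<1$, with or without Step 3b).** Take $\beta=\frac15$, $\Delta_0=1<\Delta_c$ and $\epsilon=\frac14$. Let $f$ be smooth and compactly supported, with $f'(0)=1$ and $f(x)=|x|$ for $x\in\{-1,0,\frac14,2\}$.

On $Y_0=\{0,\frac14,2\}$ the model is $x$. The trial point $-1$ fails and replaces the far point $\frac14$. On $\{0,-1,2\}$ the model is $(2x^2-x)/3$. The trial point $\frac14$ fails and replaces the far point $-1$, which restores $Y_0$. The two model slopes at $0$ exceed $\epsilon$ in modulus, so there is never a restart, and $x_k=0$ for all $k$.

## 5. Conclusions.

Under A1–A3, the convergence of Algorithm 2.1 with poised interpolation sets follows from two facts. Restarts occur infinitely often, and the gradient at each restart is controlled by the tolerance and one decrease of $f$. This proves the theorem of [11] in the corrected form described in Section 2.3, and adds square summability of the gradients along the restarts. The examples show that the printed statement needs correction in three respects: the safeguard, the acceptance threshold and the distance factor.
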